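# Generic fixed points under constant perturbations: a renorming theorem for separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic convergence theorems for fixed point and stochastic feasibility problems usually perturb the whole mapping. We keep a nonexpansive mapping $T$ fixed and vary only the vector $z$ in the equation $y=Ty+z$. We prove that every separable Banach space $X$, including $c_0$, $L_1[0,1]$ and $C[0,1]$, has an equivalent norm with the following property. If $T:X\to X$ is nonexpansive in this norm and has bounded range, then for a residual set of vectors $z$ the equation has a unique solution, to which the relaxed iterates converge strongly. In separable spaces with the fixed point property, no renorming is needed and the exceptional set is σ-porous. In general, neither the renorming nor separability can be omitted. In particular, we construct a nonexpansive mapping of $L_1[0,1]$ with weakly compact range whose translates have fixed points only for a σ-porous set of vectors.

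**Mathematics Subject Classification (2020):** 46B03, 47H06, 47H09, 47H10, 47J26, 54E52.

**Keywords:** Accretive operator, Baire category, nonexpansive mapping, porous set, renorming, stochastic feasibility problem, well-posedness.

## 1. Introduction and background

A nonexpansive self-mapping of a bounded, closed and convex set may have no fixed point, but de Blasi and Myjak [8] showed that such mappings form a σ-porous set. Gabour, Reich and Zaslavski [13] and Barshad, Reich and Zaslavski [4, 5] developed this generic approach for stochastic feasibility problems, where one iterates the mean of a measurable family of mappings.

The proofs in [5] replace a mapping $T$ by the strict contraction $(1-\gamma)T+\gamma z_0$. Often, however, the operator is prescribed and only the data of the equation can vary. A theorem about most operators says nothing about the translates of a prescribed one. We therefore ask whether, for **every** nonexpansive $T$ with bounded range, the equation $y=Ty+z$ is well posed for most $z$.

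We first fix our terminology. All Banach spaces are real, and $B(x,r)$ denotes an open ball. A subset $E$ of a Banach space is *porous* if there are $\alpha\in(0,1)$ and $r_0>0$ such that every ball of radius $r\le r_0$ contains a ball of radius $\alpha r$ disjoint from $E$. Countable unions of porous sets are called *σ-porous*, and they are meager. A space has the *fixed point property* if every nonexpansive self-mapping of a nonempty, bounded, closed and convex subset has a fixed point.

We call $(K,T,U)$ an *admissible triple* in a Banach space $X$ if $K\subset X$ is nonempty, closed and convex, $T:K\to X$ is nonexpansive, $U\subset X$ is nonempty and open, and
$$T(K)+U\subset K.$$
For example, one may take $K=U=X$. For $z\in U$, the formula $T_zy:=Ty+z$ defines a self-mapping of $K$. A *$z$-sequence* is a sequence $\{y_n\}\subset K$ with $y_n-T_zy_n\to0$. We say that $T_z$ is *well posed* if it has a fixed point to which every $z$-sequence converges.

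A bounded $z$-sequence exists whenever $T_z$ has a bounded orbit $\{T_z^ny\}$, and in particular whenever $T(K)$ is bounded. Indeed, for large $r$ the set $\{a\in K:\limsup_n\|T_z^ny-a\|\le r\}$ is nonempty, bounded, closed, convex and invariant, and on it $T_z$ is a uniform limit of strict contractions.

Our question has a classical counterpart in optimization. Generic linear functionals strongly expose every nonempty, bounded, closed and convex set if and only if the space has the Radon–Nikodým property [18]. This condition fails in $c_0$ and in $L_1$, and no renorming can restore it. For monotone operators on spaces with separable dual, Preiss and Zajíček [19] proved single-valuedness and upper semicontinuity outside a σ-porous set. Fixed points of $T+z$ in finite-dimensional normed spaces were studied by Hochart [14].

In infinite dimensions the main difficulty is the existence of fixed points. Every separable space can be renormed so that its *weakly compact* convex sets have the fixed point property (see van Dulst [11]). For arbitrary bounded, closed and convex sets, such renormings were found for $\ell_1$ by Lin [16] and for reflexive spaces by Domínguez Benavides [9]. A recent preprint [17] proves that reflexive spaces have the fixed point property in every equivalent norm. As far as we know, it is open whether $c_0$ or $L_1$ can be renormed to have this property.

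Our main theorem shows that the generic form of this renorming problem has a positive solution in every separable space. Thus, in contrast with optimization, there is no isomorphic obstruction among separable spaces. The only fixed point theorem used in its proof is Banach's contraction principle.

The following two known results are needed for the applications and examples.

**Theorem 1.1** (Edelstein and O'Brien [12]). *Let $S$ be a nonexpansive self-mapping of a bounded convex subset $C$ of a normed space, let $\alpha\in(0,1)$, and put $S_\alpha=(1-\alpha)I+\alpha S$. Then $\|S_\alpha^{n+1}x-S_\alpha^nx\|\to0$ uniformly for $x\in C$.*

**Theorem 1.2** (James; see [1, Chapter 3]). *A nonreflexive Banach space with an unconditional basis has a complemented subspace isomorphic to $c_0$ or to $\ell_1$.*

Section 2 contains the statements of our results. In Section 3 we construct the norm and establish six lemmata, from which the results are derived in Section 4.

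## 2. Statements of the main results

**Theorem 2.1.** *Every separable Banach space $X$ has an equivalent norm with the following property. For each triple $(K,T,U)$ which is admissible with respect to this norm, there is a meager set $\mathcal G\subset X$ such that for each $z\in U\setminus\mathcal G$:*

*If a bounded $z$-sequence exists, then $T_z$ is well posed.*

*In particular, if $T(K)$ is bounded, then $T_z$ is well posed for all $z$ in a residual subset of $U$.*

Once the existence of a fixed point is known, any norm will do and the exceptional set is smaller.

**Theorem 2.2.** *Let $(K,T,U)$ be an admissible triple in a separable Banach space. Then the set of all $z\in U$ for which $T_z$ has a fixed point but is not well posed is σ-porous.*

We next apply these theorems to stochastic feasibility problems. Let $X$ be a separable Banach space. Let $F,K\subset X$ be nonempty, closed and convex, with $F$ bounded, and let $U$ be a nonempty open set with $F+U\subset K$. Let $(\Omega,\mathcal A,\mu)$ be a probability space, and let $S_\omega:K\to F$, $\omega\in\Omega$, be nonexpansive mappings such that $\omega\mapsto S_\omega x$ is measurable for each $x\in K$. Their mean
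$$\widetilde Sx=\int_\Omega S_\omega x\,d\mu(\omega)$$
is a nonexpansive mapping of $K$ into $F$.

**Corollary 2.3.** *In this setting, suppose that the norm of $X$ has the property in Theorem 2.1. Then for each $z\in U$ outside a meager set, there is $x_z\in K$ such that:*

(a) *For each $\alpha\in(0,1)$, the iterates of $x\mapsto(1-\alpha)x+\alpha(\widetilde Sx+z)$ converge to $x_z$, uniformly on bounded subsets of $K$.*

(b) *If $S_\omega x+z=x$ for almost all $\omega$, then $x=x_z$.*

*If $X$ has the fixed point property instead, the same assertions hold outside a σ-porous set.*

Recall that a set-valued operator $A$ in $X$ is *$m$-accretive* if $(I+sA)^{-1}$ is a nonexpansive mapping defined on all of $X$ for each $s>0$.

**Corollary 2.4.** *Let a separable Banach space $X$ carry the norm of Theorem 2.1. If $A$ is $m$-accretive and $A^{-1}$ maps bounded sets to bounded sets, then the inclusion $z\in Ax$ has a unique solution for all $z$ in a residual subset of $X$.*

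The last theorem shows that both the choice of the norm and separability matter.

**Theorem 2.5.**

(a) *In $L_1[0,1]$ with its usual norm, there is a nonexpansive mapping $T$ of the whole space onto the weakly compact set $\{x:|x|\le1\text{ a.e.}\}$ such that $T_z$ has a fixed point only for $z$ in a σ-porous set.*

(b) *Every nonreflexive Banach space $X$ with an unconditional basis admits an equivalent norm and a nonexpansive mapping $T:X\to X$ with bounded range such that $T_z$ has a fixed point only for $z$ in a meager set.*

(c) *If $\Gamma$ is uncountable, then for every equivalent norm on $c_0(\Gamma)$ there is a nonexpansive self-mapping $T$ of the space with bounded range such that $T_z$ is not well posed for any $z$.*

Part (a) gives a version of Alspach's counterexample [2] which persists under generic translations.

## 3. Auxiliary results

Let $X$ be a separable Banach space. We construct the new norm in three steps. The first follows van Dulst [11], and the second is modeled on the norm used by Lin [16].

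The third step makes the norm rigid. Near a unit vector whose initial coordinates are very small, the increments of the norm imitate different seminorms $|f(\cdot)|$ at different scales. A nonexpansive mapping which almost preserves such vectors must then respect all these seminorms. A related phenomenon, in which a convex surface imitates many shapes near one point, appears in [3].

*Step 1.* Regard $X$ as a subspace of $C[0,1]$. Fix a Schauder basis of $C[0,1]$ with coordinate functionals $g_j$ and tail projections $Q_k$, where $Q_0=I$. The formula
$$|x|:=\sup_{k\ge0}\|Q_kx\|_\infty$$
defines an equivalent norm with $|Q_kx|\le|x|$. For sufficiently small numbers $c_j>0$, the operator
$$\pi:X\to\ell_2,\qquad \pi x:=(c_jg_j(x))_{j\ge1},$$
is injective and compact, and $\|\pi x\|_2\le|x|$. We write $\operatorname{dist}$ for the distance in the norm $|\cdot|$.

For each finite-dimensional subspace $Y\subset X$ and all $L,\eta>0$, there is $\delta>0$ such that
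$$|u|\le L,\quad\|\pi u\|_2\le\delta\quad\Longrightarrow\quad\operatorname{dist}(u,Y)\ge|u|-\eta.\tag{3.1}$$
Indeed, only points $y\in Y$ with $|y|\le2L$ matter. Choose $k$ so that $|Q_ky|\le\eta/2$ for all these points. Then choose $\delta$ so that $\|\pi u\|_2\le\delta$ implies $|u-Q_ku|\le\eta/2$. We obtain $|u-y|\ge|Q_k(u-y)|\ge|u|-\eta$.

*Step 2.* Choose finite-dimensional subspaces $\{0\}=X_0\subset X_1\subset\cdots$ whose union $X_\infty$ is dense in $X$. Set
$$\gamma_k:=1-2^{-k-1},\qquad p(u):=\sup_{k\ge0}\gamma_k\operatorname{dist}(u,X_k).$$

*Step 3.* Let $\{\xi_i\}_{i\ge1}$ be dense in the closed unit ball of $\ell_2$, so that every point of this ball is the limit of a subsequence. Put
$$\lambda_i:=2^{-2^i},\qquad t_i:=\lambda_i^{3/2},$$
and define
$$q(u):=\sup_{i\ge1}\Big[(1-\lambda_i^3)\,p(u)+\lambda_i|\langle\xi_i,\pi u\rangle|\Big],\qquad
\|u\|:=\big(q(u)^2+\|\pi u\|_2^2\big)^{1/2}.\tag{3.2}$$
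These are norms, and
$$\tfrac12|u|\le p(u)\le q(u)\le\|u\|\le2|u|.$$

In this section, with the exception of Lemma 3.4, $X$ carries the norm $\|\cdot\|$ of (3.2).

**Lemma 3.1.**

(a) *For each $h\in X_\infty$ and $M\ge1$, there is $\delta>0$ such that $p(u+sh)\le p(u)$ whenever $1/M\le\|u\|\le M$, $\|\pi u\|_2\le\delta$ and $|s|\le\delta$.*

(b) *If $\{u_n\}$ is bounded and $\pi u_n\to0$, then $\liminf_n\,[p(u_n+a)-p(u_n)]\ge0$ for each $a\in X$.*

*Proof.* (a) Choose $k\ge1$ with $h\in X_k$, and put $\eta=(\gamma_k-\gamma_{k-1})/(4M)$. Take $\delta$ from (3.1) with $Y=X_k$ and $L=2M$, and decrease it so that $\delta|h|\le\eta$.

Adding $sh$ does not change the terms of index at least $k$ in the definition of $p$. For $l<k$, the inequality $|u|\ge1/(2M)$ gives
$$\gamma_l\operatorname{dist}(u+sh,X_l)\le\gamma_{k-1}|u|+\eta\le\gamma_k|u|-\eta\le\gamma_k\operatorname{dist}(u,X_k)\le p(u).$$

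(b) For each fixed $k$, (3.1) yields
$$p(u_n+a)\ge\gamma_k\operatorname{dist}(u_n,X_k+\mathbb Ra)\ge\gamma_k|u_n|-o(1)\ge\gamma_kp(u_n)-o(1).$$
Let $n\to\infty$ and then $k\to\infty$. □

**Lemma 3.2.** *For each $M\ge1$, there are numbers $\eta_i\to0$ such that*
$$\Big|\,\|u\|-p(u)-\lambda_i|\langle\xi_i,\pi u\rangle|\,\Big|\le\eta_i\lambda_it_i$$
*whenever*
$$1/M\le\|u\|\le M\quad\text{and}\quad\|\pi u\|_2\le Mt_i.\tag{3.3}$$

*Proof.* It suffices to consider large $i$. Under (3.3), we have $1/(4M)\le p(u)\le M$ and
$$q(u)-p(u)=\sup_l\big[\lambda_l|\langle\xi_l,\pi u\rangle|-\lambda_l^3p(u)\big].$$
If $l<i$, then $\lambda_l^2\ge\lambda_i$. The $l$-th term is therefore at most $\lambda_l(Mt_i-\lambda_i/(4M))$, which is negative for large $i$. If $l>i$, the $l$-th term is at most $M\lambda_i^2t_i$. The $i$-th term differs from $\lambda_i|\langle\xi_i,\pi u\rangle|$ by at most $M\lambda_i^3$. Finally,
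$$0\le\|u\|-q(u)\le\frac{\|\pi u\|_2^2}{2q(u)}\le2M^3\lambda_i^3.$$
The total error is $O(\lambda_i^3)$, whereas $\lambda_it_i=\lambda_i^{5/2}$. □

From now on, $(K,T,U)$ is an admissible triple and $D:=I-T$. Thus $\{y_n\}$ is a $z$-sequence exactly when $Dy_n\to z$. In any norm for which $T$ is nonexpansive,
$$\|y-y'\|\le\|y-y'+s(Dy-Dy')\|\qquad(y,y'\in K,\ s\ge0),\tag{3.4}$$
because the right-hand side is at least $(1+s)\|y-y'\|-s\|Ty-Ty'\|$.

For $z\in U$, let $W(z)\subset\ell_2$ be the set of all limits $\lim_n\pi y_n$, where $\{y_n\}$ is a bounded $z$-sequence for which this limit exists. The next lemma adapts Bruck's argument for metric convexity [7].

**Lemma 3.3.** *Let $\{y_n\}$ and $\{y_n'\}$ be $z$-sequences bounded in norm by $L$, with $\pi y_n\to w$ and $\pi y_n'\to w'$. For each $s\in(0,1)$, there is a $z$-sequence $\{b_n\}$ such that $\limsup_n\|b_n\|\le3L$ and $\pi b_n\to(1-s)w+sw'$.*

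*Proof.* Choose $\varepsilon_n\in(0,1)$ tending to zero so slowly that
$$\|Dy_n-z\|+\|Dy'_n-z\|=o(\varepsilon_n).$$
Put $x_n=(1-s)y_n+sy_n'$. By the contraction principle, there is $b_n\in K$ with
$$b_n=(1-\varepsilon_n)T_zb_n+\varepsilon_nx_n.$$
Nonexpansivity gives $\|b_n-y_n\|\le\|x_n-y_n\|+\|Dy_n-z\|/\varepsilon_n$, and similarly for $y_n'$. Hence $u_n:=b_n-y_n$ and $v_n:=y_n'-b_n$ satisfy
$$\|u_n\|\le s\|u_n+v_n\|+o(1),\qquad\|v_n\|\le(1-s)\|u_n+v_n\|+o(1).$$
This proves the bound on $b_n$. It follows that $Db_n-z=\varepsilon_n(x_n-b_n)/(1-\varepsilon_n)\to0$. Moreover,
$$\frac{\|u_n\|^2}{s}+\frac{\|v_n\|^2}{1-s}-\|u_n+v_n\|^2\le o(1).$$
By (3.2), the left-hand side is the sum of the corresponding expressions for $q$ and for $\|\pi(\cdot)\|_2$. The first is nonnegative by convexity. The second equals
$$\frac{\|(1-s)\pi u_n-s\pi v_n\|_2^2}{s(1-s)}=\frac{\|\pi(b_n-x_n)\|_2^2}{s(1-s)}.$$
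Thus $\pi(b_n-x_n)\to0$. □

The following lemma is an accretive counterpart of the cone argument in [19].

**Lemma 3.4.** *Let $(K,T,U)$ be an admissible triple in an arbitrary Banach space $X$, and let $a\in X$ and $\varepsilon>0$. Denote by $\mathcal P(a,\varepsilon)$ the set of all $z\in U$ such that $T_z$ has a fixed point in $B(a,\varepsilon)$ and some $z$-sequence satisfies $\|y_n-a\|>4\varepsilon$ for all $n$. Then $\mathcal P(a,\varepsilon)$ is porous.*

*Proof.* Consider a ball $B(c,r)$. We may assume that $B(c,r/2)$ meets $\mathcal P(a,\varepsilon)$. Then there is $y\in K$ such that $Dy\in B(c,r/2)$ and $u:=y-a$ has norm greater than $4\varepsilon$. Put $t=r/(4\|u\|)$. The ball $B(Dy+tu,r/8)$ is contained in $B(c,r)$.

Suppose that this ball contains a point $z'\in\mathcal P(a,\varepsilon)$. Write $z'=Dy+t(u+e)$ with $\|e\|<\|u\|/2$, and choose $y'\in K\cap B(a,\varepsilon)$ with $Dy'=z'$. By (3.4) with $s=1/t$,
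$$\|u\|-\varepsilon<\|y-y'\|\le\|a-y'-e\|<\varepsilon+\|u\|/2.$$
This contradicts $\|u\|>4\varepsilon$. □

For a positive integer $m$, call a sequence $\{y_n\}$ *$m$-remote* if
$$\sup_n\|y_n\|\le m\quad\text{and}\quad\liminf_n\|y_n-a\|\ge1/m\ \text{ for each }a\in X.$$
Let $\mathcal E_m$ be the set of all $z\in U$ which have an $m$-remote $z$-sequence. If $\mathcal E_m\ne\emptyset$, then $X$ is infinite-dimensional. The last two lemmata describe what would happen if $\mathcal E_m$ had an interior point.

**Lemma 3.5.** *If $\mathcal E_m$ contains an open ball $V$, then $W(z)$ is a singleton for each $z\in V$.*

*Proof.* Fix $z\in V$ and $v\in X_\infty\setminus\{0\}$. For large $k$, the point $z_k=z+v/k$ belongs to $V$. Since $\pi$ is compact, there is an $m$-remote $z_k$-sequence whose image under $\pi$ converges to some $w_k$. Restrict $k$ to a subsequence along which $w_k\to w$. A diagonal choice shows that $w\in W(z)$. We claim that
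$$W(z)\subset w+\mathbb R\,\pi v.\tag{3.5}$$

Suppose that $w'\in W(z)$ and that $d:=w-w'$ is not a multiple of $\pi v$. Then there is a unit vector $\xi\in\ell_2$ with
$$\langle\xi,d+\pi v\rangle=0,\qquad\langle\xi,d\rangle\ne0.\tag{3.6}$$

Fix $i$. Lemma 3.3 provides a $z$-sequence whose image under $\pi$ tends to $w-t_id$ and which is eventually bounded by a constant independent of $i$. Choose terms $b^k$ of this sequence, with indices tending to infinity, such that $\|Db^k-z\|\le k^{-2}$. Having chosen $b^k$, choose a term $y^k$ of the remote $z_k$-sequence such that
$$\|Dy^k-z_k\|\le k^{-2},\qquad\|\pi y^k-w_k\|_2\le k^{-1},\qquad\|y^k-b^k\|\ge\frac1{2m}.$$
Put $u_k=y^k-b^k$. Then $\pi u_k\to t_id$, and (3.4) with $s=kt_i$ gives
$$\|u_k\|\le\|u_k+t_iv\|+2t_i/k.\tag{3.7}$$

There is $M$, independent of $i$, such that for each large $i$ both $u_k$ and $u_k+t_iv$ satisfy (3.3) for all large $k$. For such $i$ and $k$, Lemma 3.1(a) also gives $p(u_k+t_iv)\le p(u_k)$. Apply Lemma 3.2 to both sides of (3.7), let $k\to\infty$, and divide by $\lambda_it_i$. We obtain
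$$|\langle\xi_i,d\rangle|\le|\langle\xi_i,d+\pi v\rangle|+2\eta_i$$
for all large $i$. Along a subsequence with $\xi_i\to\xi$, this contradicts (3.6). Hence (3.5) holds.

Now apply (3.5) to two linearly independent vectors $v\in X_\infty$. Since $\pi$ is injective, the nonempty set $W(z)$ lies in two nonparallel lines, and so it is a singleton. □

**Lemma 3.6.** *If $\mathcal E_m$ contains an open ball $V$, then $G:=\{y\in K:Dy\in V\}$ is a nonempty open subset of $X$. On each open ball $B\subset G$, the mapping $T$ has the form $Ty=\theta y+c$ for some $\theta\in\mathbb R$ and $c\in X$.*

*Proof.* The set $G$ is nonempty because $V\subset\overline{D(K)}$. If $y\in G$, then $y\in Ty+V\subset K$, so $y$ is an interior point of $K$. By the continuity of $D$, the set $G$ is open.

Fix $y\in G$ and $h\in X_\infty$, and put $z=Dy$. Let $\{y_n\}$ be an $m$-remote $z$-sequence, and put $u_n=y_n-y$. The constant sequence $y$ is also a $z$-sequence, so $W(z)=\{\pi y\}$ by Lemma 3.5. The compactness of $\pi$ now implies that $\pi u_n\to0$.

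For large $i$, set $\Delta_i=T(y+t_ih)-Ty$. Then $\|\Delta_i\|\le t_i\|h\|$. Since $Ty_n-Ty-u_n\to0$, nonexpansivity at the points $y_n$ and $y+t_ih$ gives
$$\|u_n-\Delta_i\|\le\|u_n-t_ih\|+o(1)\qquad(n\to\infty).\tag{3.8}$$
For each large $i$, the two parts of Lemma 3.1 give
$$p(u_n-t_ih)\le p(u_n)\le p(u_n-\Delta_i)+o(1)\qquad(n\to\infty).$$
For large $n$, both vectors in (3.8) satisfy (3.3) with a constant $M$ independent of $i$. Applying Lemma 3.2 and letting $n\to\infty$, we find that
$$\frac{|\langle\xi_i,\pi\Delta_i\rangle|}{t_i}\le|\langle\xi_i,\pi h\rangle|+2\eta_i.$$

Let $\xi$ be a unit vector orthogonal to $\pi h$. Since $\Delta_i/t_i$ is bounded, passing to a subsequence with $\xi_i\to\xi$ yields
$$\liminf_{t\to0^+}\frac{|\langle\xi,\pi(T(y+th)-Ty)\rangle|}{t}=0.$$
This holds at every $y\in G$. Consequently, on any interval where $y+sh\in G$, the Lipschitz function $s\mapsto\langle\xi,\pi T(y+sh)\rangle$ has derivative zero wherever it is differentiable. It is therefore constant.

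Let $B\subset G$ be an open ball. Since $\xi\perp\pi h$ was arbitrary and $\pi$ is injective, we conclude that
$$Ty'-Ty=\theta(y,y')(y'-y),\qquad|\theta(y,y')|\le1,$$
for distinct $y,y'\in B$ with $y'-y\in X_\infty$. By continuity, the same is true for all distinct $y,y'\in B$.

Linear independence shows that $\theta$ takes the same value on the three sides of each nondegenerate triangle in $B$. Any two segments in $B$ are linked by a finite chain of such triangles. Hence $\theta$ is constant. □

## 4. Proofs of the main results

*Proof of Theorem 2.2.* Let $\{a_j\}$ be dense in $X$. Suppose that $T_z$ has a fixed point $y$ but is not well posed. Then for some positive integer $k$, there is a $z$-sequence with $\|y_n-y\|>5/k$ for all $n$. Choosing $a_j\in B(y,1/k)$, we see that $z\in\mathcal P(a_j,1/k)$. The assertion follows from Lemma 3.4. □

*Proof of Theorem 2.1.* Equip $X$ with the norm (3.2), and let $(K,T,U)$ be admissible. We show that each $\mathcal E_m$ is nowhere dense.

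First, $\mathcal E_m$ is relatively closed in $U$. Let $z_k\in\mathcal E_m$ converge to $z\in U$, and let $\{a_j\}$ be dense in $X$. From an $m$-remote $z_k$-sequence, choose a term $y_k$ with
$$\|Dy_k-z_k\|\le\frac1k,\qquad\|y_k-a_j\|\ge\frac1m-\frac1k\quad(j\le k).$$
Then $\{y_k\}$ is an $m$-remote $z$-sequence.

Next, suppose that $\mathcal E_m$ contains an open ball $V$, and apply Lemma 3.6. If $\theta\ne1$ on some ball $B\subset G$, then $D(B)$ is a nonempty open subset of $V$. For each $z\in D(B)$, the mapping $T_z$ has a fixed point. It is not well posed, since a remote sequence does not converge. This contradicts Theorem 2.2 and Baire's theorem.

Hence $\theta=1$ on every such ball, and $D$ is locally constant on $G$. For $z\in D(G)$, the nonempty set $D^{-1}(z)$ is then both open and closed in $K$. Since $K$ is connected, $D$ is constant. This is impossible because $V\subset\overline{D(K)}$. Thus $\mathcal E_m$ is nowhere dense.

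Let $\mathcal G$ be the union of all the sets $\mathcal E_m$ and the σ-porous set in Theorem 2.2. Then $\mathcal G$ is meager. Let $z\in U\setminus\mathcal G$, and let $\{y_n\}$ be a bounded $z$-sequence.

If $\{y_n\}$ had no convergent subsequence, it would have a subsequence whose mutual distances are at least some $2r>0$. Each open ball of radius $r$ contains at most one term of this subsequence. The subsequence would therefore be $m$-remote for large $m$, contrary to $z\notin\mathcal G$. So a subsequence converges, and its limit is a fixed point of $T_z$. By the choice of $\mathcal G$, the mapping $T_z$ is well posed. □

*Proof of Corollary 2.3.* Put $T=\widetilde S$. The triple $(K,T,U)$ is admissible and $T(K)$ is bounded. In the first case, $T_z$ is well posed outside a meager set by assumption. In the second case, $T_z$ has a fixed point in the invariant set $F+z$ for every $z\in U$, so Theorem 2.2 applies.

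Suppose that $T_z$ is well posed, with fixed point $x_z$. For each $\varepsilon>0$, there is $\delta>0$ such that $\|x-T_zx\|<\delta$ implies $\|x-x_z\|<\varepsilon$. Assertion (a) follows by applying Theorem 1.1 on the invariant sets $\{x\in K:\|x-x_z\|\le r\}$. Integrating the equality in (b) gives $T_zx=x$, and hence $x=x_z$. □

*Proof of Corollary 2.4.* Take $K=U=X$ and $T=(I+A)^{-1}$. Then $T_zy=y$ if and only if $z\in A(y-z)$. By Theorem 2.1, it suffices to find a bounded $z$-sequence for each $z$.

Fix $x_0$ and $a_0\in Ax_0$. For $n\ge1$, put
$$x_n=(I+nA)^{-1}(nz),\qquad a_n=z-x_n/n\in Ax_n.$$
Since $\|x_n-x_0\|\le\|nz-x_0-na_0\|$, the sequence $\{a_n\}$ is bounded. By hypothesis, so is $\{x_n\}$, and therefore $a_n\to z$. The points $y_n=x_n+a_n$ satisfy $Dy_n=a_n$, so they form the required sequence. □

*Proof of Theorem 2.5.* Write $\chi(t)=\max\{-1,\min\{t,1\}\}$, and apply $\chi$ to functions and sequences pointwise.

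(a) The construction uses the principle, familiar from Brezis and Strauss [6], that composing a suitable linear operator with a scalar monotone graph gives an accretive operator in $L_1$.

Fix an irrational number $\beta$, and let $(Rg)(t)=g(t+\beta \bmod 1)$. This is a linear isometry of $L_1$. For $\rho\in(0,1)$ and $y\in L_1$, the contraction principle provides a unique $u$ with
$$u=y-\rho R(u-\chi(u)).$$
Set $J_\rho y=\chi(u)$. Both $\chi$ and $t\mapsto t-\chi(t)$ are nondecreasing. Thus, if $u'$ corresponds to $y'$, and $e=u-\chi(u)$, $e'=u'-\chi(u')$, then
$$\|\chi(u)-\chi(u')\|_1+\|e-e'\|_1=\|u-u'\|_1\le\|y-y'\|_1+\rho\|e-e'\|_1.$$
Hence $J_\rho$ is nonexpansive. It is a retraction onto the weakly compact set $F=\{x:|x|\le1\text{ a.e.}\}$.

Fix a sequence $\rho_n\uparrow1$ and a free ultrafilter on $\mathbb N$. Let $Ty$ be the weak limit of $J_{\rho_n}y$ along this ultrafilter. By the weak lower semicontinuity of the norm, $T$ is a nonexpansive retraction onto $F$.

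For $g\in L_1$, substituting $u=\operatorname{sgn}g+g$ shows that $J_\rho(\operatorname{sgn}g+g+\rho Rg)=\operatorname{sgn}g$. Letting $\rho\to1$ and using nonexpansivity, we obtain
$$T\big(\operatorname{sgn}g+(I+R)g\big)=\operatorname{sgn}g.\tag{4.1}$$

Let $z\in L_1$ and $\varepsilon>0$. Since $k\beta\not\equiv1/2\pmod1$ for every integer $k$, the operator $I+R$ maps the trigonometric polynomials onto themselves. Choose such a polynomial $g$ with $\|(I+R)g-z\|_1<\varepsilon$. Put
$$\varphi(t)=(2\|g\|_\infty+1)\cos(2\pi kt),$$
where $k\ge1$ is chosen with $k\beta$ so close to $1/2$ modulo $1$ that $\|(I+R)\varphi\|_1<\varepsilon$. Set
$$y^\pm=\operatorname{sgn}(g\pm\varphi)+(I+R)(g\pm\varphi).$$
By (4.1), $\|y^\pm-T_zy^\pm\|_1<2\varepsilon$. The functions $g+\varphi$ and $g-\varphi$ have opposite signs on a set of measure at least $2/3$, so
$$\|y^+-y^-\|_1\ge4/3-2\varepsilon.$$
Thus $T_z$ is not well posed for any $z$. By Theorem 2.2, it has a fixed point only for $z$ in a σ-porous set.

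(b) On $c_0$ with its usual norm, take $Ty=\chi(y)$. If $y=Ty+z$, then $z_n=0$ for all large $n$.

On $\ell_1$, use the equivalent norm
$$\|y\|_*=\sup_{A\subset\mathbb N}\Big|\sum_{n\in A}y_n\Big|,$$
which appears in Lim's example [15]. Put
$$s_n(y)=\sum_{k\ge n}y_k^+,\qquad(Ty)_n=\min\{1,s_n(y)\}-\min\{1,s_{n+1}(y)\}.$$
Thus $T$ retains the last unit of mass of $y^+$, or all of $y^+$ if its mass is smaller. Its range is bounded.

On the span of the first $N$ unit vectors, $T$ is continuous and piecewise affine. The linear part of each full-dimensional piece is either
$$h\mapsto h\mathbf 1_B\qquad\text{or}\qquad h\mapsto h\mathbf 1_B-\Big(\sum_{n\in B}h_n\Big)e_k,\quad k\notin B.$$
The sum of the coordinates of the image over a set $A$ equals either $\sum_{A\cap B}h_n$ or $-\sum_{B\setminus A}h_n$. All these linear parts therefore have norm at most one, so $T$ is nonexpansive on finitely supported vectors. Truncation and coordinatewise passage to the limit extend this to $\ell_1$. If $y=Ty+z$, then $z_n=y_n-y_n^+\le0$ for all large $n$.

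In both cases, every $z$ for which $T_z$ has a fixed point belongs to
$$\bigcup_{k\ge1}\{z:z_n\le0\text{ for all }n\ge k\},$$
a countable union of closed sets with empty interior.

In general, Theorem 1.2 allows us to renorm $X$ as $Y\oplus_\infty Z$, where $Y$ is one of the two normed spaces just considered. The mapping $(y,x)\mapsto(Ty,0)$ has the required properties.

(c) We begin with a stabilization argument of the kind used in [10]. Let $\|\cdot\|$ be an equivalent norm on $c_0(\Gamma)$. For countable $A\subset\Gamma$, put
$$b(A)=\sup\{\|x\|:\|x\|_\infty\le1,\ x|_A=0\}.$$
This quantity does not increase when $A$ is enlarged. Its infimum is positive and, by taking a countable union, is attained at some $A$. After scaling the norm, we may assume that $b(A)=1$.

We can therefore choose vectors $v_n$ with disjoint finite supports outside $A$ such that $\|v_n\|_\infty\le1$ and $\|v_n\|\to1$. They satisfy
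$$\Big\|\sum_na_nv_n\Big\|\le\sup_n|a_n|\qquad(\{a_n\}\in c_0).\tag{4.2}$$
Choose functionals $\phi_n$ of norm one with $\phi_n(v_n)=\|v_n\|$. These functionals have a common countable support, so we may assume that they converge weak*. By (4.2), $\sum_k|\phi_n(v_k)|\le1$. Hence $\sum_{k\ne n}|\phi_n(v_k)|\to0$ as $n\to\infty$, and $\phi_n(v_k)\to0$ as $k\to\infty$ for each fixed $n$.

Put $u_n=v_{2n}-v_{2n+1}$ and $f_n=(\phi_{2n}-\phi_{2n+1})/2$. Then $\|f_n\|\le1$, $f_n\to0$ weak*, and
$$f_n(u_n)\to1,\qquad\sup_{k\ne n}|f_k(u_n)|\to0.\tag{4.3}$$
By (4.2), the mapping
$$Ty=\sum_n\chi(f_n(y))\,u_n$$
is well defined, nonexpansive and has bounded range. By (4.2) and (4.3),
$$T(y+u_n/2)-Ty-u_n/2\to0\qquad\text{for each }y.$$
If $y$ is a fixed point of $T_z$, then $\{y+u_n/2\}$ is a $z$-sequence which does not converge to $y$. Thus $T_z$ is never well posed. □

**Remark 4.1.** Combined with the theorem of the preprint [17], which is not used elsewhere in this paper, Theorems 2.2 and 2.5(b) give a characterization of reflexivity. A Banach space with an unconditional basis is reflexive if and only if, for every equivalent norm and every nonexpansive self-mapping $T$ of the space with bounded range, $T_z$ is well posed for all $z$ outside a σ-porous set.

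**Remark 4.2.** Theorem 2.1 does not assert that the norm (3.2) has the fixed point property. We also do not know whether its meager exceptional set can always be taken to be σ-porous.
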